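# Sharp exponents for the penalty update of a derivative-free method for inequality constrained nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free algorithm DeFCon of Liuzzi and Lucidi minimizes a smoothed exact penalty function on a bounded relaxation of the feasible set. Two exponents $0<q_1<q_2<1$ tie the smoothing parameter and the penalty test to the stepsize, and the existing analysis treats all such pairs alike. We show that they fall into three regions with different guarantees. Under the extended Mangasarian–Fromovitz condition, finitely many penalty updates and a KKT accumulation point are guaranteed if and only if $2q_2<1+q_1$. For every other pair the method can stay infeasible on three linear inequalities in the plane, which contradicts its original convergence theorem. When all constraints are penalized, the line $q_2=2q_1$ splits the convergent region. Exactly for $q_2\le 2q_1$, the guarantee extends to problems with an error bound and a descent condition at infeasible points, and to convex problems having a KKT point. Exactly for $q_2>2q_1$, the convergent subsequences become strictly feasible on Mangasarian–Fromovitz problems with countably many multipliers, for all but countably many scalings of the objective.

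**Key words:** derivative-free optimization, exact penalty functions, smoothing, error bounds, counterexamples

**AMS subject classifications:** 65K05, 90C30, 90C56

## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad Ax\le b, \tag{1}$$

where $A\in\mathbb R^{p\times n}$, and $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^2$ but are known only through their values.

In [13] Liuzzi and Lucidi propose the algorithm DeFCon for Problem (1). It applies the linesearch method of [14] to a smoothing of an exact $\ell_\infty$ penalty function, which has barriers at prescribed levels $g_i=\alpha_i>0$. If $\Delta$ is the current stepsize, the smoothing parameter $\mu$ is kept below $\Delta^{q_1}$. The penalty parameter $\epsilon$ is reduced when $\Delta^{q_2}/\mu$ is smaller than both $\epsilon$ and the constraint violation. Propositions 4.1 and 4.3 of [13] assert, for all $0<q_1<q_2<1$ and under an extended Mangasarian–Fromovitz condition, that $\epsilon$ is reduced finitely often and that a subsequence tends to a Karush–Kuhn–Tucker (KKT) point.

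Several later derivative-free methods avoid the search for an exact penalty parameter. In [7] the parameter is assumed to lie below its threshold. In [15], [4] and [2] it is driven to zero by design. In [5] an augmented Lagrangian gives KKT points under the constant positive linear dependence condition, but the global convergence result allows the penalty to grow without bound. In [8] an exponent linking stepsize and smoothing is tuned for the complexity of unconstrained problems, where there is no penalty test.

More is known outside the derivative-free setting. In [1] the error bound is shown to be the weakest constraint qualification that keeps the multipliers of a safeguarded augmented Lagrangian method bounded. For convex problems, exactness of the penalty amounts to the existence of multipliers [3]. Adaptive penalty rules using subgradients or global minimization are studied in [10] and [6]. In [9] a smoothed exact penalty function is used to produce feasible iterates.

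We ask what the two exponents of DeFCon decide. For any fixed values of its other parameters, the answer is the following.

- *Convergence.* The assertion of [13] is true if and only if $2q_2<1+q_1$. In the other half of the triangle of exponents it fails on a linear program in two variables, for an open set of starting points.
- *Degenerate constraints.* Let $p=0$ and $2q_2<1+q_1$. The Mangasarian–Fromovitz condition at feasible points can be replaced by an error bound if and only if $q_2\le2q_1$. In the same range, and only there, the updates stop on every convex problem that has a KKT point. Equality constraints, written as pairs of inequalities, are allowed.
- *Feasibility.* Let $p=0$ and $2q_2<1+q_1$, and consider Mangasarian–Fromovitz problems with countably many multipliers. The points at which $\mu$ is reduced are eventually strictly feasible, for all but countably many scalings of $f$, if and only if $q_2>2q_1$.

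So no pair of exponents has both of the last two properties. We know of no earlier derivative-free method whose penalty updates have been proved to stop under the hypotheses of the second item.

The first line has a simple explanation. Near a barrier, the kinks of the penalty function are smoothed only over a width of order $\mu\epsilon^2$. While the violation stays large, the rules give $\mu\approx\Delta^{q_1}$ and $\epsilon\approx\Delta^{q_2-q_1}$. The steps therefore resolve this width only if $2q_2-q_1<1$. We show that the assertion of [13] is correct for all exponents when the starting point is feasible or the $\alpha_i$ are equal. Equal $\alpha_i$ do not remove the line, however: beyond it the method still fails on a degenerate convex problem whose penalty function is exact for every $\epsilon$.

The second line compares two violations. Smoothing causes one of order $\Delta^{q_1}$, and the test tolerates one of order $\Delta^{q_2-q_1}$.

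Section 2 recalls the algorithm and states the main result. Section 3 gives the basic estimates. Section 4 proves the positive statements, and Section 5 gives the counterexamples. Section 6 concludes, and one proof is deferred to the Appendix.

## 2. The algorithm and the main result

### 2.1. Definitions and assumptions

Let $\mathcal F$ be the feasible set of Problem (1) and let $v(x)=\max\{0,g_1(x),\dots,g_m(x)\}$. We regard a vector $\alpha>0$ as part of the problem, and put

$$\mathcal S=\{x: Ax\le b,\ g(x)<\alpha\}.$$

For $\epsilon>0$ and $s<\alpha_i$ let

$$h_i(s)=s+\frac{\epsilon s}{\alpha_i-s},\qquad\text{so that}\qquad h_i'(s)=1+\frac{\epsilon\alpha_i}{(\alpha_i-s)^2}.$$

Each $h_i$ is convex and increasing, with $h_i(0)=0$. Write $\hat g_i=h_i(g_i)$ and $\hat g_0=0$. The penalty function of [13] and its smoothing are

$$Z(x;\epsilon)=f(x)+\frac1\epsilon\max_{0\le i\le m}\hat g_i(x),\qquad Z(x;\mu,\epsilon)=f(x)+\mu\ln\sum_{i=0}^m e^{\hat g_i(x)/(\mu\epsilon)}.$$

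The latter is nondecreasing in $\mu$ and lies between $Z(x;\epsilon)$ and $Z(x;\epsilon)+\mu\ln(m+1)$. Its gradient is given by

$$\epsilon\nabla Z(x;\mu,\epsilon)=\epsilon\nabla f(x)+\sum_{i=1}^m w_i\nabla g_i(x),\qquad w_i=\lambda_ih_i'(g_i(x)),\qquad \lambda_i=\frac{e^{\hat g_i(x)/(\mu\epsilon)}}{\sum_{j=0}^m e^{\hat g_j(x)/(\mu\epsilon)}}. \tag{2}$$

Denote the rows of $A$ by $A_j$. Row $j$ is *$\nu$-active* at $x$ if $A_jx\ge b_j-\nu$. Let $T(x;\nu)$ be the cone of vectors $d$ with $A_jd\le0$ for all $\nu$-active rows, and let $T(x)=T(x;0)$.

Two assumptions from [13] are in force throughout.

**Assumption 1.** *The set $\mathcal S$ is nonempty and bounded.*

**Assumption 2.** *The sets $D_k$ of search directions are drawn from one finite set of unit vectors. There is $\bar\nu>0$ such that $D_k\cap T(x_k;\nu)$ generates the cone $T(x_k;\nu)$ for all $k$ and all $\nu\in[0,\bar\nu]$.*

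We let $\bar J$ bound the cardinality of the $D_k$. The next three conditions are assumed only where stated.

- **(MF)** At every $x\in\bar{\mathcal S}$, some $d\in T(x)$ satisfies $\nabla g_i(x)^\top d<0$ for all $i$ with $g_i(x)\ge0$.
- **(EB)** At every infeasible $x\in\bar{\mathcal S}$, some $d\in T(x)$ satisfies $\nabla g_i(x)^\top d<0$ for all $i$ with $g_i(x)>0$. Moreover, $\mathcal F\neq\emptyset$ and $\operatorname{dist}(x,\mathcal F)\le\Gamma v(x)$ on $\mathcal S$ for some constant $\Gamma$.
- **(CM)** The functions $f$ and $g_i$ are convex, and Problem (1) has a KKT point.

Condition (MF) is the one used in [13]. Neither (EB) nor (CM) requires a strictly feasible point or any independence of the active gradients.

### 2.2. The algorithm

We write the method with a single iteration counter.

**Algorithm DeFCon** [13]

**Data.** $x_0=\tilde x\in\mathcal S$; $\ t_0,\epsilon_0,\mu_0,\gamma>0$; $\ \theta,\delta,\tau\in(0,1)$; $\ 0<q_1<q_2<1$.

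For $k=0,1,\dots$ perform the following steps.

**Step 1.** *(Linesearches)* Choose $D_k=\{d^1,\dots,d^J\}$ and set $y^1=x_k$, $t^1=t_k$. For $i=1,\dots,J$, let $\bar a\in[0,\infty]$ be the largest step from $y^i$ along $d^i$ allowed by $Ax\le b$. Call a step $a$ *acceptable* if $a>0$, $y^i+ad^i\in\mathcal S$ and

$$Z(y^i+ad^i;\mu_k,\epsilon_k)<Z(y^i;\mu_k,\epsilon_k)-\gamma a^2 .$$

Set $a=\min\{\bar a,t^i\}$.

- If $a$ is not acceptable, set $y^{i+1}=y^i$ and $t^{i+1}=\theta t^i$.
- Otherwise, replace $a$ by $\min\{\bar a,a/\delta\}$ as long as $a<\bar a$ and the new value is acceptable. Then set $y^{i+1}=y^i+ad^i$ and $t^{i+1}=a$.

**Step 2.** *(Smoothing parameter)* Set

$$z_k=y^{J+1},\qquad \Delta_k=\max_{i\le J+1}t^i,\qquad \mu_{k+1}=\min\{\mu_k,\Delta_k^{q_1}\},\qquad \sigma_k=\Delta_k^{q_2}/\mu_{k+1}.$$

**Step 3.** *(Penalty parameter)*

- If $\sigma_k<\min\{\epsilon_k,v(z_k)\}$, set $\epsilon_{k+1}=\tau\sigma_k$ and $t_{k+1}=t_0$. Let $x_{k+1}$ be whichever of $\tilde x$ and $z_k$ has the smaller value of $Z(\cdot;\mu_{k+1},\epsilon_{k+1})$, taking $\tilde x$ in a tie.
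- Otherwise, set $\epsilon_{k+1}=\epsilon_k$, $t_{k+1}=t^{J+1}$ and $x_{k+1}=z_k$.

We use the index sets

$$U=\{k:\epsilon_{k+1}<\epsilon_k\},\qquad K=\{k:\mu_{k+1}<\mu_k\}.$$

### 2.3. The role of the exponents

Whenever $U$ is finite, $K$ is infinite and all accumulation points of $\{z_k\}_K$ are KKT points (Proposition 3.4). The issue is thus the finiteness of $U$. By "every run" we mean every choice of the starting point and of the directions.

**Theorem 2.1.** *Fix arbitrary values of $t_0,\epsilon_0,\mu_0,\gamma,\theta,\delta,\tau$.*

*(a) The set $U$ is finite in every run on every problem satisfying (MF) if and only if $2q_2<1+q_1$.*

*(b) The set $U$ is finite in every run on every problem with $p=0$ satisfying (EB) if and only if $2q_2<1+q_1$ and $q_2\le2q_1$. The same holds with (CM) in place of (EB).*

*(c) Consider the problems with $p=0$ that satisfy (MF) and have at most countably many KKT multiplier vectors. All of them have the following property if and only if $2q_2<1+q_1$ and $q_2>2q_1$: for all but countably many $c>0$, in every run with objective $cf$, the set $U$ is finite and $g(z_k)<0$ for all large $k\in K$.*

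## 3. Preliminary results

The letter $C$ denotes constants independent of $k$. Put

$$v_k=v(z_k),\qquad \chi_k=\min_i\,(\alpha_i-g_i(z_k)),\qquad H_k=1+\frac{\epsilon_k}{\chi_k^2},\qquad \rho_k=\frac{H_k\Delta_k}{\mu_k\epsilon_k}.$$

Let $w^k$ be the vector $w$ of (2) at $(z_k;\mu_k,\epsilon_k)$, and let $W_k=\sum_iw^k_i$. Note that $W_k\le CH_k$.

The first lemma tells how close the iterates can come to a barrier.

**Lemma 3.1.** *We have $v_k\le v(\tilde x)+C\epsilon_k$ and $H_k\le C/\epsilon_k$. For feasible $\tilde x$, the constants do not depend on $\tilde x$.*

**Proof.** Between two penalty updates the values of the smoothed function do not increase. After an update the method restarts from a point no worse than $\tilde x$. Hence $Z(z_k;\mu_k,\epsilon_k)\le Z(\tilde x;\mu_0,\epsilon_k)$. Since $f$ is bounded on $\mathcal S$, multiplying by $\epsilon_k$ gives

$$v_k\le\max_i\hat g_i(z_k)\le v(\tilde x)+C\epsilon_k .$$

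If $g_i(z_k)\ge\alpha_i/2$, then $\hat g_i(z_k)\ge\epsilon_k\alpha_i/(2(\alpha_i-g_i(z_k)))$. Otherwise $\alpha_i-g_i(z_k)>\alpha_i/2$. It follows that $\chi_k\ge\epsilon_k/C$, which gives the bound on $H_k$. □

Without explicit linear constraints, the stepsize cannot drop abruptly.

**Lemma 3.2.** *Let $p=0$ and $c_0=\min\{\theta^{\bar J},\,t_0\mu_0^{-1/q_1}\}$. Then $t_k\ge c_0\mu_k^{1/q_1}$ and $\mu_{k+1}\ge c_0\mu_k$ for all $k$.*

**Proof.** Since $\bar a=\infty$, we always have $t^{i+1}\ge\theta t^i$. So either $t_k=t_0$, or $t_k\ge\theta^{\bar J}\Delta_{k-1}\ge\theta^{\bar J}\mu_k^{1/q_1}$. This proves the first bound. The second follows from $\Delta_k\ge t_k$ and $c_0^{q_1}\ge c_0$. □

The next proposition turns a small value of $\rho_k$ into approximate stationarity. It treats the linear constraints as in [12]. In place of a bound on the Hessian, it uses the familiar fact that exponential weights are stable in the relative sense.

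**Proposition 3.3.** *There are $\bar\rho,C>0$, independent of $k$ and $\tilde x$, with the following property. If $\rho_k\le\bar\rho$, then for some $\eta^k\ge0$ the vector*

$$r_k=\epsilon_k\nabla f(z_k)+\nabla g(z_k)w^k+A^\top\eta^k$$

*satisfies*

$$\|r_k\|\le C(1+W_k)\rho_k,\qquad\|\eta^k\|\le C(1+W_k),\qquad(\eta^k)^\top(b-Az_k)\le C(1+W_k)\Delta_k. \tag{3}$$

**Proof.** We omit the index $k$. From $H\ge1$ and $H\ge2\sqrt\epsilon/\chi$ we get $\Delta\le C\rho$ and $\Delta/\chi\le C\rho$. Let $B$ be the closed ball with centre $z$ and radius $R=(\bar J+1/\delta)\Delta$. It contains all points $y^i+ad^i$ with $0\le a\le\Delta/\delta$.

If $\bar\rho$ is small, then $|g_i(y)-g_i(z)|\le C\Delta\le\chi/2$ for $y\in B$. Hence $g<\alpha$ on $B$ and $|\hat g_i(y)-\hat g_i(z)|\le CH\Delta$. So each $\ln\lambda_i$ varies by at most $C\rho$ on $B$. The same is true of $\ln h_i'(g_i)$, because $0\le h_i''(s)/h_i'(s)\le2/(\alpha_i-s)$. Therefore $|w_i(y)-w_i(z)|\le C\rho\,w_i(z)$, and $G=\epsilon\nabla Z(\cdot;\mu,\epsilon)$ satisfies

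$$\|G(y)-G(z)\|\le C(1+W)\rho,\qquad y\in B. \tag{4}$$

Let $\nu=2R\max_j\|A_j\|$, with $\nu=0$ if $p=0$. For small $\bar\rho$ we have $\nu\le\bar\nu$. Put $T=T(x_k;\nu)$. The rows that are not $\nu$-active at $x_k$ hold strictly on $B$, so $\bar a>\Delta/\delta$ for each $d^i\in T$. The linesearch along such a direction therefore ends by rejecting a step $a\in(0,\Delta/\delta]$ for lack of decrease. The mean value theorem and (4) give

$$G(z)^\top d^i\ge-\epsilon\gamma a-C(1+W)\rho\ge-C(1+W)\rho .$$

By Assumption 2 and Carathéodory's theorem, each $d\in T$ is a nonnegative combination of linearly independent directions $d^i\in T$. Only finitely many such families exist, so the coefficients sum to at most $C\|d\|$. Thus

$$G(z)^\top d\ge-C(1+W)\rho\|d\|,\qquad d\in T. \tag{5}$$

Moreau's decomposition gives $-G(z)=d+A^\top\eta$ with $d\in T$ orthogonal to $A^\top\eta$. Here $\eta\ge0$ can be chosen with support on linearly independent $\nu$-active rows. Then $r=-d$ and $\|d\|^2=-G(z)^\top d$, so (5) yields the first bound in (3). The second follows from $\|\eta\|\le C\|A^\top\eta\|\le C\|G(z)\|$. The third follows because the $\nu$-active rows have slack at most $2\nu$ at $z$. □

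The case of finitely many updates is essentially Proposition 4.3 of [13]. We give a proof, since we need the multipliers and assume no constraint qualification.

**Proposition 3.4.** *Let $U$ be finite, and let $\epsilon$ be the last penalty parameter. Then $\Delta_k\to0$ and $K$ is infinite. For large $k\in K$,*

$$v_k\le\Delta_k^{q_2-q_1},\qquad\mu_k>\Delta_k^{q_1}. \tag{6}$$

*For these $k$ the triples $(z_k,w^k/\epsilon,\eta^k/\epsilon)$ are defined and bounded, and their accumulation points are KKT triples of Problem (1).*

**Proof.** The values $Z(x_k;\mu_k,\epsilon)$ are eventually nonincreasing and are bounded below, so the accepted steps tend to zero. Each new trial stepsize is at most the larger of the step just taken and $\theta$ times the previous trial stepsize. Hence $\Delta_k\to0$ and $\mu_k\to0$, and $K$ is infinite.

For $k\in K$ we have $\mu_k>\mu_{k+1}=\Delta_k^{q_1}$ and $\sigma_k=\Delta_k^{q_2-q_1}\to0$. The failure of the test at Step 3 then gives (6). By Lemma 3.1, $H_k$ and $W_k$ are bounded. So $\rho_k\le C\Delta_k^{1-q_1}\to0$ on $K$, and (3) applies. Finally, $w_i^k\to0$ along any subsequence on which $g_i(z_k)$ has a negative limit, because $\lambda_i\le e^{\hat g_i/(\mu_k\epsilon)}$. □

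## 4. Global convergence results

Put $\kappa=1+q_1-2q_2$. For every $k\in U$, Steps 2 and 3 give

$$\Delta_k^{q_2-q_1}\le\sigma_k<\min\{\epsilon_k,v_k\}. \tag{7}$$

Since $\Delta_k/\mu_k\le\sigma_k\Delta_k^{1-q_2}$, they also give

$$\rho_k\le H_k\Delta_k^{1-q_2}\le H_k\sigma_k\Delta_k^{\kappa}. \tag{8}$$

If $U$ is infinite, then $\epsilon_k\to0$, because each update multiplies the parameter by less than $\tau$. By (7) we then have $\Delta_k\to0$ and $\Delta_k=o(v_k)$ on $U$.

The following lemma locates the points at which updates can accumulate.

**Lemma 4.1.** *Let $U$ be infinite, and suppose that $\kappa>0$ or $v(\tilde x)<\min_i\alpha_i$. Then $\rho_k\to0$ on $U$.*

*Moreover, let $\bar z$ be an accumulation point of $\{z_k\}_U$. Put $I=\{i:g_i(\bar z)=0\}$ if $\bar z$ is feasible, and $I=\{i:g_i(\bar z)>0\}$ otherwise. Then no $d\in T(\bar z)$ satisfies $\nabla g_i(\bar z)^\top d<0$ for all $i\in I$.*

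**Proof.** If $\kappa>0$, then (7), (8) and Lemma 3.1 give $\rho_k\le C\Delta_k^\kappa\to0$. If $v(\tilde x)<\min_i\alpha_i$, the first bound of Lemma 3.1 keeps $\chi_k$ away from zero, and (8) gives $\rho_k\le C\Delta_k^{1-q_2}\to0$.

For $k\in U$ the point $z_k$ is infeasible, so $\lambda_0<1/2$ and $W_k>1/2$. Divide (3) by $W_k$ and pass to a subsequence with $z_k\to\bar z$. We obtain $\bar w,\bar\eta\ge0$ such that

$$\nabla g(\bar z)\bar w+A^\top\bar\eta=0,\qquad\sum_i\bar w_i=1,\qquad\bar\eta^\top(b-A\bar z)=0. \tag{9}$$

Let $i\notin I$. Then $g_i(\bar z)\le0$ and $g_i(\bar z)<v(\bar z)$. Hence $h_i'(g_i(z_k))\to1$ and $\hat g_i(z_k)\to g_i(\bar z)$, so that

$$\lambda_i\le e^{(\hat g_i(z_k)-v_k)/(\mu_k\epsilon_k)}\to0 .$$

Thus $\bar w$ is supported on $I$. A vector $d$ as in the statement would have negative scalar product with $\nabla g(\bar z)\bar w+A^\top\bar\eta$, contrary to (9). □

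The corrected form of Proposition 4.1 of [13] is now immediate.

**Proposition 4.2.** *Assume (MF). If $2q_2<1+q_1$, or if $v(\tilde x)<\min_i\alpha_i$, then $U$ is finite.*

**Proof.** Otherwise $\{z_k\}_U$ has an accumulation point in $\bar{\mathcal S}$, and Lemma 4.1 contradicts (MF) at that point. □

The condition $v(\tilde x)<\min_i\alpha_i$ holds whenever $\tilde x$ is feasible or all the $\alpha_i$ are equal. We turn next to degenerate constraints.

**Proposition 4.3.** *Let $2q_2<1+q_1$ and $q_2\le2q_1$. Suppose that $\inf_k\mu_{k+1}/\mu_k>0$, as is always the case for $p=0$.*

*(i) If (EB) or (CM) holds, then $U$ is finite.*

*(ii) If the problem is convex and feasible but has no KKT point, then $U$ is infinite and every accumulation point of $\{z_k\}_U$ is a global solution.*

**Proof.** Suppose that $U$ is infinite. In case (ii) this follows from Proposition 3.4. All limits below are taken along $U$.

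The descent condition in (EB) also holds for a feasible convex problem, with $d=y-x$ for any $y\in\mathcal F$. So in every case Lemma 4.1 gives $v_k\to0$. Hence $H_k$ and $W_k$ are bounded, and (3), (7) and (8) yield

$$\|r_k\|=o(v_k),\qquad(\eta^k)^\top(b-Az_k)=o(v_k). \tag{10}$$

Since $q_2\le2q_1$, for large $k$ we have $v_k>\Delta_k^{q_2-q_1}\ge\Delta_k^{q_1}\ge\mu_{k+1}\ge\mu_k/C$. Therefore $\mu_k\epsilon_k=o(v_k)$.

The convexity of $h_i$ gives $sh_i'(s)\ge h_i(s)$. The entropy $-\sum_i\lambda_i\ln\lambda_i$ is at most $\ln(m+1)$. Consequently

$$(w^k)^\top g(z_k)\ \ge\ \sum_{i=0}^m\lambda_i\hat g_i(z_k)\ \ge\ \max_i\hat g_i(z_k)-\mu_k\epsilon_k\ln(m+1)\ \ge\ v_k-o(v_k). \tag{11}$$

Take any points $y_k\in\mathcal F$ and multiply $r_k$ by $y_k-z_k$. From (10), (11) and $Ay_k\le b$ we get

$$v_k-o(v_k)\le\epsilon_k\nabla f(z_k)^\top(y_k-z_k)+\sum_iw_i^k\big[g_i(z_k)+\nabla g_i(z_k)^\top(y_k-z_k)\big]. \tag{12}$$

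Under (EB), choose $y_k$ with $\|y_k-z_k\|\le\Gamma v_k$. By Taylor's formula each bracket is at most $Cv_k^2$. The right side of (12) is then at most $C\epsilon_kv_k+Cv_k^2$, a contradiction.

In the convex case, let $y_k=x^*$ be a solution. The brackets are nonpositive, so

$$v_k-o(v_k)\le\epsilon_k\big(f(x^*)-f(z_k)\big). \tag{13}$$

If a KKT multiplier $u^*$ exists, then $f(x^*)-f(z_k)\le\|u^*\|_1v_k$, which contradicts (13). This proves (i). If none exists, (13) gives $f(z_k)<f(x^*)$ for large $k\in U$. Together with $v_k\to0$, this proves (ii). □

For $p>0$, the hypothesis on $\mu_{k+1}/\mu_k$ can be enforced by setting $t^{i+1}=\max\{a,\theta t^i\}$ after an accepted step. This changes the method only when a linear constraint shortens a step. Lemma 3.2 then holds for all $p$, and the other proofs above are unaffected.

On the other side of the line $q_2=2q_1$, the test does not tolerate the violation caused by smoothing.

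**Proposition 4.4.** *Let $q_2>2q_1$, and let $U$ be finite with last parameter $\epsilon$. Then $v_k=o(\mu_k)$ on $K$. Moreover, $g(z_k)<0$ for all large $k\in K$, unless some KKT multiplier $u$ of the constraints $g\le0$ satisfies*

$$\sum_{i=1}^m\frac{u_i}{1/\epsilon+1/\alpha_i}+\max_{1\le i\le m}\frac{u_i}{1/\epsilon+1/\alpha_i}=1. \tag{14}$$

**Proof.** The first assertion follows from (6). Suppose that $\max_ig_i(z_k)\ge0$ for infinitely many $k\in K$. For these indices $0\le\max_{i\ge1}\hat g_i(z_k)=o(\mu_k)$, so $\max_{i\ge1}\lambda_i/\lambda_0\to1$.

Pass to a subsequence on which $\lambda\to\bar\lambda$ and the triples of Proposition 3.4 converge. The limiting multiplier is $u_i=\bar\lambda_i(1/\epsilon+1/\alpha_i)$, where both sides vanish for inactive constraints. Equation (14) follows from $\sum_{i=0}^m\bar\lambda_i=1$ and $\bar\lambda_0=\max_{i\ge1}\bar\lambda_i$. □

## 5. Case studies: failure beyond the two lines

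In this section $p=0$, and all parameters of the algorithm are fixed before the problems are chosen.

### 5.1. The line $2q_2=1+q_1$

We take $n=2$ and the directions $e_1,-e_1,e_2,-e_2$, in this order. For a large constant $M$ we use the coordinates

$$\xi=x_1+Mx_2,\qquad\zeta=Mx_2 .$$

A step along $\pm e_1$ changes only $\xi$. A step of length $a$ along $\pm e_2$ changes both coordinates by $\pm s$, where $s=Ma$.

Given convex data $(f,g,\alpha)$, we run the algorithm on $(f,Ng,N\alpha)$ for a large $N\ge1$. The smoothed function of this problem at $(\mu_k,\epsilon_k)$ equals that of the unscaled data at $(\mu_k,\epsilon')$, where $\epsilon'=\epsilon_k/N$. Here and in the Appendix, $Z$, $h_i$ and $w_i$ refer to the unscaled data with parameter $\epsilon'$, while $v$ is the violation of $Ng\le0$. We put

$$\beta=\mu_k\epsilon',\qquad\Phi=\epsilon'Z(\cdot;\mu_k,\epsilon'),\qquad q=\frac{1-q_2}{q_2-q_1},\qquad L=\frac{M\theta^3\delta}{3}.$$

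The function $\Phi$ is convex. Increasing $N$ makes $\epsilon'$ and $\beta$ small uniformly in $k$, and we always require $\epsilon'\gamma\le1/48$. Note that $q\le1$ exactly when $2q_2\ge1+q_1$.

The next lemma uses the fact that all directions share one stepsize.

**Lemma 5.1.** *At iteration $k$, let $y=y^3$ and $\ell=3\max\{t^1,t^2,t^3\}/\delta$. Suppose that $v_j\ge\epsilon_j$ for all $j<k$, and that the chord $\mathcal S\cap(y+\mathbb Re_1)$ has length at most $3$. Then:*

*(i) Every step tried along $\pm e_2$ has $s\ge L\ell$.*

*(ii) We have $\ell\ge c_1\beta\,(\epsilon')^{q}$, where $c_1>0$ depends only on the parameters of the algorithm.*

*(iii) For each sign there is a point $y^\pm\in y+\mathbb Re_1$ within distance $\ell$ of $y$ with the following property. Either $y^\pm\notin\mathcal S$ and it lies in the direction $\pm e_1$ from $y$, or $y^\pm\in\mathcal S$ and*

$$\pm\partial_\xi\Phi(y^\pm)\ge-\tfrac1{16}\min\{1,\ell\},\qquad\Phi(y^\pm)\ge\Phi(y)-\tfrac1{16}\ell .$$

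**Proof.** Part (i) follows from $t^{i+1}\ge\theta t^i$.

For (ii), the hypothesis $v_j\ge\epsilon_j$ gives $\epsilon_{j+1}\le\sigma_j$, whatever the outcome of Step 3. If $\mu_{j+1}<\mu_j$, then $\sigma_j=\mu_{j+1}^{(q_2-q_1)/q_1}$. By induction, $\epsilon_k\le C\mu_k^{(q_2-q_1)/q_1}$ with $C$ depending only on the parameters. Lemma 3.2 now gives

$$\ell\ge t_k\ge c_0\,\mu_k\,\mu_k^{(1-q_1)/q_1}\ge c_1\mu_k\epsilon_k^{1+q}\ge c_1\beta(\epsilon')^q .$$

For (iii), let $y^\pm$ be the rejected point that ends the linesearch along $\pm e_1$, and let $a\le\ell$ be the rejected step. Suppose that $y^\pm\in\mathcal S$. Then $a\le3$, and $\Phi(y^\pm)$ is at least the value at the start of that linesearch minus $\epsilon'\gamma a^2$. That starting value is at least $\Phi(y)$. By convexity we also have $\pm\partial_\xi\Phi(y^\pm)\ge-\epsilon'\gamma a$. Both bounds now follow from $\epsilon'\gamma\le1/48$. □

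We can now give the counterexample to Propositions 4.1 and 4.3 of [13].

**Proposition 5.2.** *Let $2q_2\ge1+q_1$, and take*

$$f=0,\qquad g_1=1-\xi,\qquad g_2=3+\xi+\zeta,\qquad g_3=-6-\zeta,\qquad\alpha=(1,6,1).$$

*The problem $(f,Ng,N\alpha)$ satisfies Assumption 1, (MF), (EB) and (CM). For suitable $M$ and $N$, and for every $\tilde x\in\mathcal S$ with $0\le\zeta\le1$, the set $U$ is infinite and all iterates have $v\ge3N$.*

**Proof.** The set $\mathcal S$ is the triangle $\xi>0$, $\xi+\zeta<3$, $\zeta>-7$. The point $(\xi,\zeta)=(2,-11/2)$ is strictly feasible. This gives (MF) and (CM), and together with Hoffman's bound it gives (EB).

Choose $M$ so that $L=9(1+3/c_1)$, and let $N\ge\epsilon_0$ be large. We prove by induction on $k$ that no step along $\pm e_2$ is accepted. Then $\zeta$ never changes, so $v\ge3N$ throughout, and $U$ is infinite by Proposition 3.4. Under the induction hypothesis Lemma 5.1 applies, and (ii) gives $\ell\ge c_1\beta\epsilon'$.

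We have $\partial_\xi\Phi=w_2-w_1$ and $\partial_\zeta\Phi=w_2-w_3$. On the part of $\mathcal S$ where $\zeta\ge-1$ we have $g_2\ge2$ and $g_3<0$. For large $N$ it follows that on this part

$$w_1+w_2\ge3/4,\qquad w_3\le1/8. \tag{15}$$

Moreover, the ratio

$$\frac{w_1}{w_2}=\frac{h_1'(g_1)\,e^{h_1(g_1)/\beta}}{h_2'(g_2)\,e^{h_2(g_2)/\beta}}$$

decreases in both $\xi$ and $\zeta$. Write $y=(\xi,\zeta)$ and $y^\pm=(\xi^\pm,\zeta)$. Any trial step along $\pm e_2$ has $s\ge L\ell\ge2\ell$.

*Direction $e_2$.* We may suppose that $(\xi+s,\zeta+s)\in\mathcal S$. Then $(\xi+s,\zeta)\in\mathcal S$, so $y^+\in\mathcal S$. Lemma 5.1(iii) and convexity give

$$\Phi(\xi+s,\zeta)\ge\Phi(y)-\frac{\ell}{16}-\frac{s+\ell}{16}\ge\Phi(y)-\frac s8 .$$

At $y^+$ we have $w_1-w_2\le1/16$, so $w_1\le2w_2$ by (15). By monotonicity this persists on the segment from $(\xi+s,\zeta)$ to $(\xi+s,\zeta+s)$. On that segment $w_2\ge1/4$ and $\partial_\zeta\Phi\ge1/8$. Hence $\Phi(\xi+s,\zeta+s)\ge\Phi(y)$, and the step is rejected.

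*Direction $-e_2$.* We may suppose that $(\xi-s,\zeta-s)\in\mathcal S$. Then $\xi>s\ge2\ell$, so $y^-\in\mathcal S$. At $y^-$ we have $w_2-w_1\le1/16$, so $w_1/w_2\ge1/2$ by (15).

If $\xi^-\ge\epsilon'$, then at $y^-$ we would have $h_1\le2$, $h_1'\le1+1/\epsilon'$ and $h_2\ge3$. Since $\beta\le\mu_0\epsilon'$, this would give $w_1/w_2\le(1+1/\epsilon')e^{-1/\beta}<1/2$ for large $N$. Thus $\xi^-<\epsilon'$. As $\xi\le\xi^-+\xi/2$, we conclude that $s<\xi<2\epsilon'$.

Consider $\varphi(s')=\Phi(\xi-s',\zeta-s')$ for $0\le s'\le s$. For large $N$, (15) holds along this path. Also $g_2\le5$ there, so $w_2\le1+6\epsilon'\le2$. Therefore

$$\varphi'=w_1-2w_2+w_3\ge-4 .$$

Put $\ell'=\ell+3\beta\epsilon'$, and note that $9\ell'\le L\ell\le s$. For $s'\ge\ell'$, the first coordinate of the path is at most $\xi^--3\beta\epsilon'$. Wherever the first coordinate is at most $\epsilon'$ we have $h_1'\ge1/\epsilon'$. So for $s'\ge\ell'$ we get $w_1/w_2\ge e^3/2>10$, and hence

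$$\varphi'\ge\tfrac8{11}(w_1+w_2)>\tfrac12 .$$

It follows that $\varphi(s)-\varphi(0)\ge-4\ell'+(s-\ell')/2\ge0$. This step is rejected too. □

The gap in [13] is at its relation (42), which uses that $\hat g_i\to\infty$ when $g_i\to\alpha_i$. This need not happen when $\epsilon\to0$ at the same time.

By Proposition 4.2, equal barrier levels prevent the failure above. They do not suffice when (MF) is replaced by (CM), as the next result shows. Its proof is in the Appendix.

**Proposition 5.3.** *Let $2q_2>1+q_1$. There is a problem satisfying (CM), with $n=m=2$ and $\alpha_1=\alpha_2$, whose unique solution minimizes the nonsmooth penalty function for every $\epsilon>0$. Its optimal value is $0$, but for an open set of starting points $U$ is infinite and $f>1$ at all iterates.*

### 5.2. The line $q_2=2q_1$

Here $n=1$ and $D_k=\{1,-1\}$. Above the line, a single equality constraint causes infinitely many updates.

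**Proposition 5.4.** *Let $q_2>2q_1$, and take $f(x)=-x$, $g(x)=(x,-x)$ and $\alpha=(1,1)$. This problem satisfies (EB) and (CM), and $U$ is infinite in every run.*

**Proof.** Both conditions are clear. If $U$ were finite, Proposition 4.4 would give $|z_k|=o(\mu_k)$ on $K$. All three weights $\lambda_i$ would then tend to $1/3$, so $w_1^k-w_2^k\to0$. This contradicts Proposition 3.4, since every KKT multiplier has $u_1-u_2=1$. □

On and below the line, the method can approach a solution from outside, for a whole interval of scalings.

**Proposition 5.5.** *Let $q_2\le2q_1$ and $R^2=2(1+\epsilon_0)/(\gamma\epsilon_0)$. Take $g(x)=(x/R)^2-1$, $\alpha=1$ and the objective $-c(x/R)^2$. For every $c$ in a nonempty open interval and every sufficiently small $\tilde x\ne0$, we have $U=\emptyset$ and $g(z_k)>0$ for all large $k\in K$.*

**Proof.** Put $\lambda^*=c\epsilon_0/(1+\epsilon_0)$. The interval is defined by

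$$\tfrac12<\lambda^*<1,\qquad\epsilon_0\ln\frac{\lambda^*}{1-\lambda^*}<c_0,$$

with $c_0$ from Lemma 3.2. The KKT points are $0$ and $\pm R$, the latter with multiplier $c$.

Since $c/R^2\le\gamma/2$, the function $Z(x;\mu,\epsilon_0)+\gamma x^2/2$ is convex. An acceptable step from $\tilde x$ thus has length at most $2|Z'(\tilde x;\mu,\epsilon_0)|/\gamma\le C|\tilde x|$, uniformly in $\mu$. By Proposition 3.4 the method does not stay at $\tilde x$ forever. Let $j$ be the first iteration at which it moves. No update occurs before $j$, and $\theta t_j\le C|\tilde x|$. Lemma 3.2 then gives $\mu_j\le C|\tilde x|^{q_1}$.

Suppose that a first update occurs at some $k\ge j$, and let $o(1)$ refer to $\tilde x\to0$. From $\Delta_k^{q_2}<\epsilon_0\mu_j$ we get $\Delta_k=o(1)$. By (8) and Lemma 3.1, $\rho_k=o(1)$.

As $z_k$ is infeasible, $|g'(z_k)|\ge2/R$. Since $r_k=(w^k-c\epsilon_0)g'(z_k)$, (3) gives $w^k=c\epsilon_0+o(1)$. Also $h_1'\ge1+\epsilon_0$ at $z_k$, so $\lambda_1\le\lambda^*+o(1)$. For small $\tilde x$ we obtain

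$$v_k\le\hat g_1(z_k)=\mu_k\epsilon_0\ln\frac{\lambda_1}{1-\lambda_1}<c_0\mu_k\le\mu_{k+1}\le\Delta_k^{q_1}\le\Delta_k^{q_2-q_1}.$$

This contradicts (7), so $U=\emptyset$.

For $k\ge j$, the objective value at $z_k$ is at most

$$Z(\tilde x;\mu_j,\epsilon_0)\le-c(\tilde x/R)^2+\mu_je^{-1/(2\mu_j\epsilon_0)},$$

which is negative for small $\tilde x$. Hence $0$ is not an accumulation point. Proposition 3.4 now gives $\lambda_1\to\lambda^*>1/2$ on $K$, and $\lambda_1>1/2$ means that $g(z_k)>0$. □

It remains to collect the results.

**Proof of Theorem 2.1.** Part (a) follows from Propositions 4.2 and 5.2. Part (b) follows from Propositions 4.3, 5.2 and 5.4.

For (c), first let $2q_2<1+q_1$ and $q_2>2q_1$. Then $U$ is finite by Proposition 4.2. Since $p=0$, every trial stepsize has the form $t_0\theta^i\delta^{-j}$ with integers $i,j\ge0$. So the last value of $\epsilon$ lies in a countable set determined by the parameters alone. The multipliers for $cf$ are the vectors $cu$, where $u$ is a multiplier for $f$. For each pair $(u,\epsilon)$, at most one $c$ makes $cu$ satisfy (14). Proposition 4.4 gives the property for all other $c$.

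If $q_2\le2q_1$, the property fails for the problem of Proposition 5.5, which satisfies (MF) and has two multipliers. If $2q_2\ge1+q_1$, it fails for the problem of Proposition 5.2, whose only multiplier is zero. □

## 6. Conclusions

The lines $2q_2=1+q_1$ and $q_2=2q_1$ determine the guarantees of DeFCon, and pairs with $2q_2\ge1+q_1$ should be avoided. When all constraints are penalized, a pair such as $(q_1,q_2)=(1/3,1/2)$ finds KKT points after finitely many updates under (EB) or (CM), equality constraints included. A pair such as $(1/5,1/2)$ loses this guarantee, but it produces strictly feasible points in the setting of Theorem 2.1(c).

As in [13], the convergence statements concern the subsequence indexed by $K$. The problems of Section 5.1 are deliberately badly scaled, and they do not indicate how often the failure occurs in practice.

## Appendix

**Proof of Proposition 5.3.** We use the notation of Section 5.1, where now $q<1$. Choose an integer $\omega\ge3$ with $q\omega\le\omega-1$, and let

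$$\psi(\zeta)=\operatorname{dist}(\zeta,[-1,0])^\omega,\qquad f=(\zeta+1)^2,\qquad g_1=\psi(\zeta)-\xi,\qquad g_2=\psi(\zeta)+\xi,\qquad\alpha=(1,1).$$

These functions are convex and $C^2$, and $\mathcal S=\{\psi(\zeta)+|\xi|<1\}$ is bounded. The unique solution is $(\xi,\zeta)=(0,-1)$. Since $\nabla f$ vanishes there, it is a KKT point and minimizes the nonsmooth penalty function for every $\epsilon$.

Put $\Lambda=3\omega2^\omega$. Choose $M$ so that $L\ge\max\{8,4\Lambda/c_1\}$. Choose $N$ so large that, for all $k$,

$$\epsilon'\le10^{-\omega},\qquad\Lambda(\epsilon')^q\le1,\qquad\beta\le1/(43\omega).$$

Let $\tilde x\in\mathcal S$ have $1/10\le\zeta\le1/5$. We prove by induction that $x_k$ and $z_k$ satisfy

$$0<\zeta\le1/5,\qquad\zeta^\omega\ge\epsilon_k/N. \tag{16}$$

This gives $f>1$ at all iterates, and then $U$ is infinite by Proposition 3.4.

Condition (16) holds at $\tilde x$, and it passes from $z_k$ to $x_{k+1}$. At $z_j$ it implies $v_j\ge\epsilon_j$, so Lemma 5.1 applies. We have to pass from $x_k$ to $z_k$.

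Write $\Phi=\epsilon'f+F(\xi,\psi(\zeta))$, where $F(\xi,T)$ is defined for $T\ge0$ and $T+|\xi|<1$. It is even in $\xi$ and increasing in $|\xi|$ and in $T$. By convexity of $e^{h_1/\beta}$, we have $W=w_1+w_2\ge2/3$. For $\xi\ge0$ we also have $w_2/w_1\ge e^{2\xi/\beta}$. Thus

$$\partial_TF=W,\qquad\partial_\xi F\ge W\tanh(\xi/\beta)\quad\text{for }\xi\ge0. \tag{17}$$

We shall use the bound $\tanh t\ge\frac34\min\{1,t\}$ for $t\ge0$.

Let $y=(\xi,\zeta)$. If $\xi>2\ell$, then $\xi^->\ell$, so $y^-\in\mathcal S$. By (17), $\partial_\xi\Phi(y^-)\ge\frac12\min\{1,\ell\}$, which contradicts Lemma 5.1(iii). The case $\xi<-2\ell$ is symmetric. Hence every step tried along $\pm e_2$ satisfies

$$|\xi|\le s/4,\qquad|\xi\pm s|\ge3s/4 .$$

A step along $e_2$ increases $|\xi|$, $\psi$ and $f$, so it is rejected.

Suppose that a step along $-e_2$ is accepted, and put $\Theta=\tanh(s/(4\beta))$. By Lemma 5.1, $s/(4\beta)\ge\Lambda(\epsilon')^q$, so

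$$\Theta\ge\tfrac34\Lambda(\epsilon')^q\ge24\epsilon'. \tag{18}$$

We claim that

$$\omega\zeta^{\omega-1}=\psi'(\zeta)>\Theta/4. \tag{19}$$

If not, convexity shows that $T'=\psi(\zeta-s)$ satisfies $T'+\Theta s/4\ge\psi(\zeta)$. Apply (17) on the segment from $(3s/4,T')$ to $(s/2,T')$, and then on the segment from there to $(s/4,T'+\Theta s/4)$. This gives

$$F(\xi-s,T')\ \ge\ F\big(\tfrac s2,T'\big)+\frac{\Theta s}6\ \ge\ F\big(\tfrac s4,T'+\tfrac{\Theta s}4\big)+\frac{\Theta s}6\ \ge\ F(\xi,\psi(\zeta))+\frac{\Theta s}6 .$$

The term $\epsilon'f$ decreases by at most $4\epsilon's$, which is at most $\Theta s/6$ by (18). So $\Phi$ does not decrease, a contradiction. This proves (19).

Since $\zeta\le1/5$, we have $\omega\zeta^{\omega-1}\le1/8$. By (19), $\Theta<1/2$, and therefore $\Theta\ge3s/(16\beta)$. Using (19) again,

$$s\le\tfrac{64}3\,\beta\,\omega\,\zeta^{\omega-1}\le\zeta/2 .$$

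Finally, (18) and (19) give $(\zeta/2)^{\omega-1}\ge(\epsilon')^q$. Hence

$$(\zeta-s)^\omega\ge(\epsilon')^{q\omega/(\omega-1)}\ge\epsilon',$$

and $z_k$ satisfies (16). □
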